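# A Short Proof That K+1 Measurements per Sensor Suffice for Noisy Distributed Compressed Sensing

Claude

*Autonomous unpublished manuscript*

Abstract—**We study the joint typical decoder for $S$ sensors that observe $K$-sparse signals with a common support. Each sensor takes $M>K$ independent Gaussian measurements in Gaussian noise, and all nonzero coefficients have magnitude at least $x_{\min}>0$. A theorem of Park and Lee states that the failure probability converges linearly to zero in $S$, with an explicit rate $p$. We obtain three results. 1) For every decoder tolerance $0<\delta<(1-K/M)x_{\min}^2$ and every noise variance, the failure probability is at most $\binom NK p^S$. One change of variables replaces all the Chernoff optimizations of the original proof. 2) The upper limit on $\delta$, which the original statement omits but its proof uses, cannot be relaxed. 3) Within this range of $\delta$, the rate $p$ is exact when one coefficient has magnitude $x_{\min}$ at every sensor.**

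Keywords—Distributed Compressed Sensing, Support Recovery, Joint Typicality, Gaussian Dilation.

## I. INTRODUCTION

Consider a network in which many sensors report to one fusion center (FC). Transmission is costly, so each sensor sends only $M$ linear measurements of its signal. If the sensors observe the same phenomenon, their signals can be modeled as $K$-sparse vectors with a common support set. Once the FC knows this set, it can estimate every signal by least squares. The question is how small $M$ may be when the number $S$ of sensors is large.

Park and Lee [1, Theorem 1] answered this question for the joint typical (JT) decoder. Even with noise, $M=K+1$ is enough, and the failure probability decays geometrically in $S$ with an explicit rate. The purpose of this paper is to give a simpler proof with the same rate.

The idea is that the decoder can misjudge a candidate set only if a standard Gaussian vector is unusually long or unusually short. We rescale that vector so that the critical length becomes the typical length. The rate of [1] appears as the cost of rescaling, and the remaining integrand is at most one. This treats the correct set and the incorrect sets together.

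One correction is needed. The theorem in [1] is printed for every tolerance $\delta>0$, and in that form it is false, because a large tolerance makes incorrect sets typical. We prove it for $0<\delta<(1-K/M)x_{\min}^2$, where $x_{\min}$ is the smallest nonzero magnitude. The proof in [1] needs this condition, and the later paper [2] states it. Proposition 2 shows that it cannot be relaxed.

## II. RELATED WORKS

Akçakaya and Tarokh [3] introduced the JT decoder for one sensor. They showed that the residual of each candidate set is a scaled chi-square variable, and then applied tail inequalities and a union bound. The Gaussian description of the residual and the union bound that we use are theirs.

Park and Lee [1] extended the decoder to $S$ sensors in the joint sparsity model of Duarte *et al.* [4]. Their proof optimizes three Chernoff bounds, one of them after maximizing a moment generating function over the sensors. It then extracts the rate from a limit of ratios, in three cases.

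Park, Yu and Lee [2, Lemmas 1 and 2, Theorem 3] give the closest later proof that we know. They state the restriction on $\delta$ and drop the assumption in [1] that the noise variance is below $x_{\min}^2$. They again use Chernoff bounds and arrive at the same estimate as [1]. These two changes to the hypotheses are therefore due to them.

Our tool is classical in substance. Rescaling a Gaussian is the geometric form of the exponential tilting behind Chernoff's bound [5], and Banaszczyk [6] used rescaling to bound Gaussian tails on lattices. Our two-sided estimate in Lemma 1 is also an instance of the inequality $\Pr\{f(X)\le c\}\le c/\max f$ for a real variable $X$ with log-concave density $f$; see Lovász and Vempala [7]. We claim no new tail inequality, and we assume none of these results. Our contribution is the shorter route to the theorem, together with the sharpness statements.

## III. SYSTEM MODEL

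Let $1\le K<\min(M,N)$. Let $\mathbf x_1,\mathbf x_2,\dots\in\mathbb R^N$ be a finite or infinite list of deterministic signals with common support $\mathcal I$, where $|\mathcal I|=K$. From the first $S$ sensors, the FC receives

$$\mathbf r_s=\mathbf F_s\mathbf x_s+\mathbf n_s,\qquad s=1,\dots,S. \tag{1}$$

The entries of $\mathbf F_s\in\mathbb R^{M\times N}$ are $\mathcal N(0,1)$, the entries of $\mathbf n_s$ are $\mathcal N(0,\sigma^2)$ with $\sigma^2>0$, and all these entries are independent. The FC knows $K$, $\sigma^2$ and the matrices.

A *candidate* is a set $\mathcal J\subset\{1,\dots,N\}$ of size $K$. We write $\mathbf f_s(i)$ for column $i$ of $\mathbf F_s$, and $\mathbf F_{s,\mathcal J}$ for the submatrix with columns in $\mathcal J$. Put

$$\sigma_{s,\mathcal J}^2:=\sigma^2+\sum_{i\in\mathcal I\setminus\mathcal J}x_s(i)^2,\qquad v_{\mathcal J}:=\inf_s\sigma_{s,\mathcal J}^2,\qquad x_{\min}:=\min_{i\in\mathcal I}\,\inf_s|x_s(i)|.$$

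For a list of exactly $S$ signals, $v_{\mathcal J}$ is the quantity $\sigma_{\min}^2$ of [1]. That paper holds it fixed as $S$ grows. Taking the infimum over the whole list makes this convention precise.

## IV. JOINT TYPICAL DECODER AND FAILURE EVENT

Let $\mathbf Q_{s,\mathcal J}$ be the orthogonal projection onto the orthogonal complement of the column space of $\mathbf F_{s,\mathcal J}$. Set

$$m:=M-K,\qquad d:=Sm,\qquad \varepsilon:=\frac{M\delta}{m},\qquad V_{\mathcal J}:=\frac1d\sum_{s=1}^S\|\mathbf Q_{s,\mathcal J}\mathbf r_s\|^2 .$$

**Definition 1** (*$\delta$-Joint Typicality* [1], [3]): A candidate $\mathcal J$ is typical if every $\mathbf F_{s,\mathcal J}$ has rank $K$ and

$$|V_{\mathcal J}-\sigma^2|<\varepsilon. \tag{2}$$

We call this event $E_{\mathcal J}$.

Inequality (2) is inequality (3) of [1] multiplied by $M/m$. The rank condition holds almost surely, so we omit it from now on.

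**Definition 2** (*Failure*): The decoder fails unless $\mathcal I$ is the unique typical candidate. Its failure probability is

$$P_S:=\Pr\Big\{E_{\mathcal I}^c\cup\bigcup_{\mathcal J\ne\mathcal I}E_{\mathcal J}\Big\}. \tag{3}$$

## V. PROBABILITIES OF THE FAILURE EVENTS

Both rates in [1] come from the function

$$g(t):=te^{1-t}.$$

With $u:=\varepsilon/\sigma^2$ and $t_{\mathcal J}:=(\sigma^2+\varepsilon)/v_{\mathcal J}$, define

$$p_c:=g(1+u)^{m/2},\qquad p_i(\mathcal J):=g(t_{\mathcal J})^{m/2}. \tag{4}$$

These are exactly $p_c(T^*,\mathcal I)$ and $p_i(T^*,\mathcal J)$, that is, expressions (6) and (7) of [1] at $S=1$.

**Lemma 1:** For every $\delta>0$, we have $\Pr\{E_{\mathcal I}^c\}\le p_c^S$.

**Lemma 2:** If $\mathcal J\neq\mathcal I$ and $t_{\mathcal J}\le1$, then $\Pr\{E_{\mathcal J}\}\le p_i(\mathcal J)^S$.

Both lemmas are derived from one identity in Appendix A.

## VI. CONVERGENCE RESULT

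The bounds above decay when the tolerance satisfies

$$0<\delta<\Big(1-\frac KM\Big)x_{\min}^2,\qquad\text{equivalently}\qquad 0<\varepsilon<x_{\min}^2. \tag{5}$$

**Proposition 1:** Assume (5). Then $t_{\mathcal J}<1$ for every $\mathcal J\ne\mathcal I$, we have $p_c<1$, and

$$p_i^*:=\max_{\mathcal J\ne\mathcal I}p_i(\mathcal J)=g(t^*)^{m/2}<1,\qquad\text{where } t^*:=\frac{\sigma^2+\varepsilon}{\sigma^2+x_{\min}^2}.$$

The proof is in Appendix B.

## VII. THEOREM AND DISCUSSIONS

**Theorem 1:** Let $M>K$, let $\sigma^2>0$ be arbitrary, and let $\delta$ satisfy (5). Put $p:=\max(p_c,p_i^*)$. Then $p<1$ and, for every $S$,

$$P_S\;\le\;p_c^S+\sum_{\mathcal J\ne\mathcal I}p_i(\mathcal J)^S\;\le\;\binom NK p^S. \tag{6}$$

Thus $P_S$ converges linearly to zero with rate $p$, already for $M=K+1$.

*Proof:* By Proposition 1, $p<1$ and Lemma 2 applies to every incorrect candidate. Apply the union bound to (3) and use Lemmas 1 and 2. There are $\binom NK$ terms, each at most $p^S$. Q.E.D.

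As in the proof in [1], linear convergence with rate $p$ means that $P_S$ is bounded by a sequence whose successive ratios tend to $p$. The last bound in (6) has ratio exactly $p$, so no limit has to be computed. The middle bound is smaller than the bound $2p_c^S+\binom NK(p_i^*)^S$ of [1], [2].

The whole proof consists of this union bound and the Appendix. It computes no moment generating function and has no auxiliary parameter to optimize. Unequal sensors are handled by a pointwise inequality. The factor 2 disappears because rescaling turns the two tails into complementary events.

Condition (5) excludes no case established in [1]. The Chernoff parameter in equation (31) of that paper must be negative, and requiring this for every incorrect candidate is exactly (5). The next result, which is not needed for Theorem 1, shows that neither (5) nor $p$ can be improved in terms of $M,K,\delta,\sigma^2$ and $x_{\min}$.

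**Proposition 2:** Let the list of signals be infinite, and suppose that some $i_0\in\mathcal I$ has $|x_s(i_0)|=x_{\min}$ for all $s$.

1. If $\varepsilon>x_{\min}^2$, then $P_S\to1$. If $\varepsilon=x_{\min}^2$, then $\liminf P_S\ge1/2$.
2. If (5) holds, then $P_S^{1/S}\to p$.

*Proof:* Form $\mathcal J$ from $\mathcal I$ by replacing $i_0$ with an index outside $\mathcal I$. Then $\sigma_{s,\mathcal J}^2=\sigma^2+x_{\min}^2$ for all $s$. Let $Y$ be the mean of $d$ independent squared standard Gaussians. The equality case of (11) in the Appendix gives

$$P_S\ge\Pr\{E_{\mathcal J}\}=\Pr\{a<Y<t^*\},\qquad a:=\frac{\sigma^2-\varepsilon}{\sigma^2+x_{\min}^2}<\min(1,t^*). \tag{7}$$

Part 1 follows from the law of large numbers when $t^*>1$, and from the central limit theorem when $t^*=1$.

For part 2, let $A$ be one of the intervals $A_-=(1-d^{-1/2},1)$ and $A_+=(1,1+d^{-1/2})$. By the central limit theorem, $\Pr\{Y\in A\}$ has a positive limit. For fixed $t>0$, identity (8) in the Appendix gives

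$$\Pr\{Y\in tA\}\ge g(t)^{d/2}e^{-|t-1|\sqrt d/2}\Pr\{Y\in A\}.$$

For large $d$ we have $t^*A_-\subset(a,t^*)$, so (7) yields $\liminf P_S^{1/S}\ge p_i^*$. Also,

$$P_S\ge\Pr\{E_{\mathcal I}^c\}\ge\Pr\{Y\in(1+u)A_+\},$$

which yields $\liminf P_S^{1/S}\ge p_c$. Theorem 1 supplies the matching upper bound. Q.E.D.

For example, take $N=3$, $M=2$, $K=1$, $\sigma^2=1$, $\delta=3$ and $\mathbf x_s=(2,0,0)^{\mathrm T}$ for all $s$. Every printed hypothesis of [1, Theorem 1] holds. However, $\varepsilon=6>4=x_{\min}^2$, so $P_S\to1$.

For general signals, $p$ can only be an upper bound on the true rate. Suppose that (5) holds and that every sensor after the first has all its nonzero magnitudes at least $b>x_{\min}$. Discard the first term of the sum in (11), and apply (10) in dimension $d-m$. Together with Lemma 1, this gives

$$\limsup_{S\to\infty} P_S^{1/S}\le\max\Big\{p_c,\;g\Big(\frac{\sigma^2+\varepsilon}{\sigma^2+b^2}\Big)^{m/2}\Big\}.$$

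The right side is below $p$ whenever $p_i^*>p_c$, which happens for $\varepsilon$ close to $x_{\min}^2$.

## VIII. CONCLUSIONS AND FUTURE WORKS

In the Gaussian model with $M>K$ and a tolerance satisfying (5), one rescaling shows that the JT decoder misjudges each candidate with probability at most $p^S$. This proves the theorem of Park and Lee with their rate and a slightly smaller error bound. In particular, any

$$S\ge\frac{\log\big(\binom NK/\eta\big)}{\log(1/p)}$$

guarantees $P_S\le\eta$ for a given $\eta\in(0,1)$. The argument relies on the residuals being exactly Gaussian. It would be useful to have an equally short proof for other sensing matrices.

## APPENDIX

### A. Proofs of Lemmas 1 and 2

*Rescaling.* Let $\mathbf z$ be standard Gaussian in $\mathbb R^d$, and put $Y:=\|\mathbf z\|^2/d$. For $t>0$ and an interval $A\subset[0,\infty)$, the substitution $\mathbf z=\sqrt t\,\mathbf w$ gives

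$$\Pr\{Y\in tA\}=\Big(\frac t{2\pi}\Big)^{d/2}\int_{\|\mathbf w\|^2/d\,\in A}e^{-t\|\mathbf w\|^2/2}\,\mathrm d\mathbf w=g(t)^{d/2}\,\mathbb E\Big[e^{-\frac d2(t-1)(Y-1)}\mathbf 1_{\{Y\in A\}}\Big]. \tag{8}$$

The last exponential is at most one when $t$ and $Y$ lie on the same side of 1. Taking $A=[1,\infty)$ and $A=[0,1]$, we get

$$\Pr\{Y\ge t\}\le g(t)^{d/2}\Pr\{Y\ge1\}\qquad(t\ge1), \tag{9}$$

$$\Pr\{Y\le t\}\le g(t)^{d/2}\Pr\{Y\le1\}\qquad(0<t\le1). \tag{10}$$

*The residual.* Fix any candidate $\mathcal J$, correct or not, and condition on $\mathbf F_{1,\mathcal J},\dots,\mathbf F_{S,\mathcal J}$. Each projection $\mathbf Q_{s,\mathcal J}$ has rank $m$ and annihilates the columns indexed by $\mathcal J$, so

$$\mathbf Q_{s,\mathcal J}\mathbf r_s=\mathbf Q_{s,\mathcal J}\Big(\mathbf n_s+\sum_{i\in\mathcal I\setminus\mathcal J}x_s(i)\mathbf f_s(i)\Big).$$

The vectors in parentheses have laws $\mathcal N(\mathbf 0,\sigma_{s,\mathcal J}^2\mathbf I_M)$. They are independent of each other and of the conditioning. Hence, in an orthonormal basis of the range of $\mathbf Q_{s,\mathcal J}$, the residual equals $\sigma_{s,\mathcal J}\mathbf z_s$, where $\mathbf z=(\mathbf z_1,\dots,\mathbf z_S)$ is standard Gaussian in $\mathbb R^d$. Therefore

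$$V_{\mathcal J}=\frac1d\sum_{s=1}^S\sigma_{s,\mathcal J}^2\|\mathbf z_s\|^2\ \ge\ v_{\mathcal J}Y, \tag{11}$$

with equality if $\sigma_{s,\mathcal J}^2$ does not depend on $s$.

*Lemma 1.* For $\mathcal J=\mathcal I$, (11) reads $V_{\mathcal I}=\sigma^2Y$. Thus $E_{\mathcal I}^c$ occurs exactly when $Y\ge1+u$ or $Y\le1-u$. The second event has probability zero if $u\ge1$. Moreover, since $\tanh u\le u$,

$$g(1+u)-g(1-u)=2(u\cosh u-\sinh u)\ge0.$$

So (9) and (10) give

$$\Pr\{E_{\mathcal I}^c\}\le g(1+u)^{d/2}\big(\Pr\{Y\ge1\}+\Pr\{Y\le1\}\big)=p_c^S.$$

*Lemma 2.* On $E_{\mathcal J}$ we have $v_{\mathcal J}Y\le V_{\mathcal J}<\sigma^2+\varepsilon$, so $Y<t_{\mathcal J}$. By (10),

$$\Pr\{E_{\mathcal J}\}\le g(t_{\mathcal J})^{d/2}=p_i(\mathcal J)^S.$$

Q.E.D.

### B. Proof of Proposition 1

An incorrect candidate omits an index of $\mathcal I$, so $v_{\mathcal J}\ge\sigma^2+x_{\min}^2$. Equality holds when its only omitted index attains the minimum in the definition of $x_{\min}$. Hence $\max_{\mathcal J\ne\mathcal I}t_{\mathcal J}=t^*$, and $t^*<1$ by (5). Since $g'(t)=(1-t)e^{1-t}$, the function $g$ increases strictly up to $g(1)=1$ and decreases strictly afterwards. This gives $p_i^*=g(t^*)^{m/2}<1$ and $p_c<1$. Q.E.D.
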